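\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{natbib,times,amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\CRM}{CRM}
\DeclareMathOperator{\Poi}{Poisson}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\orho}{\overline\rho}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\title{\textbf{From Random Copying to Completely Random Measures:\\ An Urn Scheme with Emergent Double Power-law Behavior}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Word frequencies in large corpora follow two power laws, with rank exponents close to 1 for frequent words and roughly 2 for rare ones. Normalized completely random measures can reproduce this shape, but they take both exponents as inputs. We derive the exponents, and the random measure itself, from an urn scheme whose rule contains no exponent and no classes of words. Each generation of about $N$ tokens copies the previous one, new words appear with probability $p$, and the attractiveness of each word undergoes independent bounded fluctuations of small variance $\delta$. The corpus pools generations over a period somewhat longer than the life of a word. For $p=O(\delta)$ and $N\delta$ polynomially large, we prove that on a logarithmic scale the rank exponents are $1/\tau$ and $2$, provided that $\tau=\lim\{\log(Np)/\log(N\delta)+2p/\delta\}$ exceeds $1/2$. The pair $(1,2)$ thus occurs throughout the range $1\ll\delta/p\le N^{o(1)}$. Under a further lower bound on $p$, we couple the ranked frequencies with those of an explicit normalized completely random measure. The relative error tends to zero simultaneously at all ranks, from the first up to any vanishing fraction of the vocabulary.
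\end{abstract}

\section{Introduction}

When the words of a large corpus are sorted by frequency, the $k$th frequency is roughly proportional to $k^{-1}$ over the first few thousand ranks \citep{Zipf}. It then falls faster, roughly like $k^{-2}$ \citep{FS,GA}. The Pitman-Yor process \citep{PY}, the usual Bayesian nonparametric model for such data, has only one exponent.

\citet{ALC} obtained two regimes by normalizing a completely random measure (CRM) whose L\'evy measure is regularly varying at zero and at infinity. They ended by asking for urn schemes with a provable double power law. Behind this question is the problem of explaining the phenomenon. Their two exponents are parameters of the L\'evy measure. Likewise, the two-stage urn of \citet{GA} is given the size of a core vocabulary and a decay exponent for innovation, and its authors leave the value of that exponent unexplained. One would like a rule that treats all words alike, and from which the two regimes, their exponents and the location of the break all follow.

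\paragraph{Mechanisms for power laws.} Each exponent has a classical explanation on its own. Multiplicative growth with a conserved total gives exponent 1 \citep{Gabaix}, and the total progeny of a critical branching process gives exponent 2 \citep{Otter}. For a branching process in a fixed law of random environment, \citet{KKS} found a power tail for the total progeny; the diffusion approximation for weak environments is in \citet{Kurtz}.

The Wright-Fisher copying model has been applied to words by \citet{RG}. Its versions with fluctuating fitness, and related growth models, have been studied through diffusion approximations, mean-field arguments and simulation \citep{KS,DS,JAMS,MTD}. These works describe abundances at a single time. In particular, \citet{DS} predict the analogue of our exponent $\tau=1+2p/\delta$ for abundant types, but their rare types follow a log-series, which has no rank exponent. For a related model with a reflecting barrier, \citet{MBS} found heuristically that the tail exponent can drop below 1 and become a ratio of logarithms. Other proposed explanations of the two regimes include text mixing \citep{WBDD} and random grammars \citep{DG}.

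In this paper we analyze the interacting Wright-Fisher urn with fluctuating fitness, and we count words over many generations, as a corpus does. Informally, the ranked counts satisfy
\begin{equation}\label{eq:informal}
m_{(k)}\simeq\begin{cases}\delta^{-2}(\eta/k)^{1/\tau}&\text{for }k\le\eta,\\ \delta^{-2}(\eta/k)^{2}&\text{for }k\ge\eta,\end{cases}
\qquad \tau\simeq\frac{\log(Np)}{\log(N\delta)}+\frac{2p}{\delta},
\end{equation}
where the break $\eta$ is about $\delta$ times the size of the vocabulary. Theorem~\ref{th:phase} proves this on a logarithmic scale when $\tau>1/2$, under the conditions \eqref{eq:A} on the parameters and the length of the corpus. It covers the phase $\tau<1$, where competition between words cannot be neglected. When innovation is frequent enough, Theorem~\ref{th:crm} shows that the ranked frequencies are asymptotically those of a specific model in the class of \citet{ALC}. We know of no earlier proof of either statement.

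\section{Background on normalized completely random measures}

Let $\rho$ be a L\'evy density on $(0,\infty)$ with infinite mass, let $\orho(x)=\int_x^\infty\rho(w)dw$, and let $H$ be a diffuse distribution on a space $\Theta$. We write $W\sim\CRM(\eta\rho,H)$ if $W=\sum_kw_k\delta_{\theta_k}$, where the $(w_k,\theta_k)$ form a Poisson process with intensity $\eta\rho(w)dw\,H(d\theta)$. The ranked weights can be represented as
\begin{equation}\label{eq:inverse}
w_{(k)}=\orho^{\,-1}(\Gamma_k/\eta),
\end{equation}
where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process. The normalized measure has ranked frequencies $w_{(k)}/W(\Theta)$.

Following \citet{ALC}, call $W$ doubly regularly varying if $\orho$ varies regularly with index $-\alpha$ at zero and $-\tau$ at infinity. For positive $\alpha,\tau$ and large $\eta$, the rank exponent is then $1/\tau$ for the first ranks and $1/\alpha$ for the later ones.

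\section{A copying urn}

\subsection{General definition}

Fix a bounded random variable $\zeta$ with mean 0 and variance 1. Given $N$, $p$ and a small $\delta>0$, put $q=1-p$ and $\xi=1+\sqrt\delta\,\zeta$.

\begin{definition}[Copying urn]
Generation 0 consists of a $\Poi(N)$ number of tokens, all of different words. Let $X_i(t)$ be the number of tokens of word $i$ in generation $t$. Each word receives an independent copy $\xi_i(t)$ of $\xi$, called its fitness. Generation $t+1$ has a $\Poi(N)$ number of tokens. Independently, each is a new word with probability $p$, and otherwise copies a word $i$ chosen with probability proportional to $X_i(t)\xi_i(t)$.
\end{definition}

Equivalently, a $\Poi(Np)$ number of words is born in each generation $t\ge1$, and
\begin{equation}\label{eq:step}
X_i(t+1)=\Pi_{i,t}\left(\frac{qX_i(t)\xi_i(t)}{R_t}\right),\qquad R_t=\frac1N\sum_jX_j(t)\xi_j(t),
\end{equation}
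where the $\Pi_{i,t}$ are independent unit-rate Poisson processes. Write $N_t=\sum_iX_i(t)$. The scheme stops if $N_t=0$, an event of negligible probability in what follows.

The \emph{corpus} consists of generations $T+1,\ldots,2T$. It contains $K$ distinct words, with ranked counts $m_{(1)}\ge\cdots\ge m_{(K)}$ and frequencies $f_{(k)}=m_{(k)}/\sum_jm_{(j)}$. We let $N\to\infty$ and assume throughout that, for some $c_0>0$,
\begin{equation}\tag{A}\label{eq:A}
N^{c_0-1}\le\delta\to0,\qquad 0<p=O(\delta),\qquad \frac{\delta T}{\log N}\to\infty,\qquad \delta T=N^{o(1)}.
\end{equation}
In the regimes treated below, the longest-lived words last $O(\delta^{-1}\log N)$ generations. The corpus is therefore longer than their lives, by a subpolynomial factor. Set
\[
M=N\delta,\qquad \eta=NpT\delta .
\]
Taylor's formula gives $\log\E\xi^\beta=\frac\delta2\beta(\beta-1)(1+O(\sqrt\delta))$ for bounded $\beta$. Hence $\E(q\xi)^\beta=1$ has a unique root $\tau_N>1$, and
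\begin{equation}\label{eq:tauN}
\tau_N-1=\frac{2p}\delta\big(1+O(\sqrt\delta)\big),\qquad \log\E(q\xi)^\beta=\frac\delta2\big\{\beta(\beta-\tau_N)+O(\sqrt\delta)\big\}.
\end{equation}

\subsection{Bessel CRM}

For $\tau\ge1$, consider the L\'evy density
\begin{equation}\label{eq:rho}
\rho_\tau(w)=\frac1{\pi^2}\int_0^\infty\frac{e^{-vw}}{J_\tau(2\sqrt v)^2+Y_\tau(2\sqrt v)^2}\,dv ,
\end{equation}
where $J_\tau,Y_\tau$ are the Bessel functions of the first and second kind. The integrand is classical. It appears in the study of Student's distribution and of Bessel hitting times \citep{Grosswald,Ismail,Kent}, and of diffusion in a random force field \citep{BCGL}. Let $K_\tau$ be the modified Bessel function of the second kind. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:rho}
The Laplace exponent of $\rho_\tau$ is
\[
\psi_\tau(\lambda)=\int_0^\infty(1-e^{-\lambda w})\rho_\tau(w)dw=\sqrt\lambda\,\frac{K_{\tau-1}(2\sqrt\lambda)}{K_\tau(2\sqrt\lambda)} ,
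\]
and $\int w\rho_\tau(w)dw=1/(\tau-1)$ for $\tau>1$. The CRM is doubly regularly varying:
\[
\orho_\tau(w)\sim\begin{cases}(\pi w)^{-1/2}&\text{as }w\to0,\\ w^{-\tau}/\Gamma(\tau)&\text{as }w\to\infty.\end{cases}
\]
These equivalents may be differentiated, and $w\rho_\tau(w)/\orho_\tau(w)$ is bounded away from zero. The equivalents and the bound are locally uniform in $\tau$.
\end{proposition}

\subsection{Properties}

Words interact through $R_t$. Let $\mathcal F_t$ contain all the randomness used to produce generations $0,\ldots,t$, and let $\mathcal G_t$ also contain the fitnesses $\xi_i(t)$. Since $\E(R_t\mid\mathcal G_{t-1})=1$, the product
\[
Z_t=R_0R_1\cdots R_{t-1}
\]
is a nonnegative martingale with respect to $(\mathcal G_{t-1})$. For the rescaled counts $y_i(t)=\delta Z_tX_i(t)$, the interaction disappears from the conditional mean and remains only in the size of the sampling noise. We shall let an adversary choose that size.

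\begin{definition}[Controlled word]
Let $I_0,I_1,\ldots$ be compact intervals in $[0,\infty)$. A controlled word, indexed by its age $t$, is a process with $y(0)=\delta z_0$ and
\begin{equation}\label{eq:controlled}
y(t+1)=\delta z_{t+1}\,\Pi_t\left(\frac{q\xi(t)y(t)}{\delta z_{t+1}}\right).
\end{equation}
Here $\xi(t)$ and then $\Pi_t$ are drawn independently of the past. The control $z_{t+1}\in I_{t+1}$ may depend on anything revealed before $\Pi_t$, and $z_0\in I_0$ on anything revealed before $\xi(0)$. If $z_{t+1}=0$, set $y(t+1)=q\xi(t)y(t)$.
\end{definition}

By \eqref{eq:step}, each $y_i$ obeys \eqref{eq:controlled} with control $Z$. The next proposition turns estimates for one word, if they are uniform over controls, into estimates for the whole urn.

\begin{proposition}\label{prop:decouple}
Consider the words born in a given set of generations, whose number is Poisson with mean $\kappa$. Run each as a controlled word $y_i$, using its own $\xi_i$ and $\Pi_{i,\cdot}$, with controls that may depend on the whole urn. Let $h\ge0$ be a bounded continuous function of finitely many coordinates of a path. Let $h_-$ and $h_+$ be the infimum and supremum of $\E h(y)$ over all controlled words. Then
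\[
e^{\kappa(h_--1)}\le\E\prod_ih(y_i)\le e^{\kappa(h_+-1)} .
\]
\end{proposition}

When the controls are close to 1, the total usage of a word has the tail of the Bessel CRM. The next statement places no upper limit on $w_N$, which is what allows us to reach the most frequent word.

\begin{proposition}\label{prop:tail}
Let $I_t=[1-\eps_N,1+\eps_N]$ for all $t$, where $\eps_N\to0$, and let $A=\frac\delta2\sum_{t\ge0}y(t)$. For every sequence with $w_N/\delta^2\to\infty$, uniformly over controls,
\[
\P(A>w_N)\sim\delta\,\orho_{\tau_N}(w_N).
\]
\end{proposition}

\section{Ranked frequencies with double power-law}

\subsection{Double power-law properties}

The first theorem makes \eqref{eq:informal} precise.

\begin{theorem}\label{th:phase}
Assume \eqref{eq:A}, and suppose that
\[
\frac{2p}\delta\to\mu\in[0,\infty),\qquad\frac{\log(Np)}{\log(N\delta)}\to\gamma\in(1/2,1].
\]
Put $\tau=\gamma+\mu$. Then, in probability,
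\[
\frac1{\log N}\max_{1\le k\le K}\left|\log m_{(k)}-\log\left(\delta^{-2}\min\left\{(\eta/k)^{1/\tau},(\eta/k)^2\right\}\right)\right|\to0 .
\]
\end{theorem}

Since $\mu>0$ forces $\gamma=1$, there are three phases.
\begin{center}
\begin{tabular}{lcc}
\hline
Innovation probability & First rank exponent & Second rank exponent\\
\hline
$p\sim\mu\delta/2$, $\mu>0$ & $1/(1+\mu)$ & 2\\
$1\ll\delta/p\le N^{o(1)}$ & 1 & 2\\
$Np=(N\delta)^{\gamma+o(1)}$, $1/2<\gamma<1$ & $1/\gamma$ & 2\\
\hline
\end{tabular}
\end{center}
The second regime spans a factor $1/\delta$ in rank. It is visible on the scale of Theorem~\ref{th:phase} when $\delta$ is polynomially small. The next theorem has no such limitation, and it also identifies the constants, the crossover curve and the random fluctuations of the first ranks.

\begin{theorem}\label{th:crm}
Assume \eqref{eq:A} and
\begin{equation}\tag{B}\label{eq:B}
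(1+pT)\,M^{1-\tau_N}\to0 .
\end{equation}
Then $K/(NpT)\to1$ in probability. For every $k_N=o(NpT)$, the urn can be coupled with $W\sim\CRM(\eta\rho_{\tau_N},H)$ so that, in probability,
\[
\max_{k\le k_N}\left|\frac{\delta^2m_{(k)}}{2w_{(k)}}-1\right|\to0,\qquad
\max_{k\le k_N}\left|\frac{f_{(k)}}{w_{(k)}/W(\Theta)}-1\right|\to0 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{eq:A}, \eqref{eq:B} and $\tau_N\to\tau$. Along deterministic sequences of ranks, in probability,
\[
m_{(k)}\sim\begin{cases}2\delta^{-2}\big(\eta/(\Gamma(\tau)k)\big)^{1/\tau_N}&\text{if }1\ll k\ll\eta,\\[2pt] (2/\pi)(K/k)^2&\text{if }\eta\ll k\ll NpT.\end{cases}
\]
For fixed $k_1,k_2\ge1$, the variable $(f_{(k_1+k_2)}/f_{(k_1)})^\tau$ converges in law to $\mathrm{Beta}(k_1,k_2)$.
\end{corollary}

The last property is the one by which \citet[Theorem 1]{ALC} express the first power law.

\begin{remark}
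Condition \eqref{eq:B} always holds if $\mu>0$, and it also holds in part of the phase $\tau=1$. An example is $\delta=N^{-1/3}$, $p=\delta/\sqrt{\log N}$, $T=\lceil\delta^{-1}\log^2N\rceil$. The law of $\zeta$ does not enter Theorem~\ref{th:phase}, and it enters Theorem~\ref{th:crm} only through $\tau_N$.
\end{remark}

\begin{remark}
Under \eqref{eq:B}, the martingale $Z$ stays close to 1. When $\gamma<1$, it instead falls by a power of $N$ during the life of a frequent word, and this changes the exponent. The main step for Theorem~\ref{th:phase} is to show that $\log Z$ settles to a constant speed, without oscillations of order $\log N$.
\end{remark}

\subsection{Comparison with reported exponents}

\citet{ALC} estimate $\tau$ between about 0.9 and 1.2 on three of their four text corpora. Over the four corpora, their second rank exponent lies between about 1.8 and 2.9. \citet{GA} fix the first exponent at 1 and find a second exponent between 1.62 and 1.94 across five languages. The pair $(1,2)$ lies within the overall range of these estimates. We have not fitted the urn to data, and it does not account for the variation of the second exponent between corpora.

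\section{Conclusion}

In the regime \eqref{eq:A} with $\tau>1/2$, copying with weak fluctuations produces a double power law once counts are pooled over time. The second exponent is 2 in every phase, and the first is 1 over a wide range of innovation probabilities. Under \eqref{eq:B}, the urn also singles out one doubly regularly varying CRM. When \eqref{eq:B} fails we have determined the counts only on a logarithmic scale, and the law of the largest frequencies remains open. So do the cases $\gamma\le1/2$ and of fitnesses correlated in time.

\appendix

\section{Background on Bessel functions}

For $\tau\ge1$ and $z>0$, the formula of \citet{Grosswald} and \citet{Ismail} reads
\begin{equation}\label{eq:GI}
\frac{K_{\tau-1}(\sqrt z)}{\sqrt z\,K_\tau(\sqrt z)}=\frac2{\pi^2}\int_0^\infty\frac{dt}{t(z+t)\{J_\tau(\sqrt t)^2+Y_\tau(\sqrt t)^2\}} .
\end{equation}
We also use the following standard equivalents, which are locally uniform in $\tau>0$:
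\begin{align*}
J_\tau(x)^2+Y_\tau(x)^2&\sim\pi^{-2}\Gamma(\tau)^2(x/2)^{-2\tau},&K_\tau(x)&\sim\tfrac12\Gamma(\tau)(x/2)^{-\tau}&&(x\to0),\\
J_\tau(x)^2+Y_\tau(x)^2&\sim2/(\pi x),&K_\tau(x)&\sim\sqrt{\pi/(2x)}\,e^{-x}&&(x\to\infty).
\end{align*}
By Bessel's equation and the identity $(x^\tau K_\tau)'=-x^\tau K_{\tau-1}$, the decreasing function
\[
G_\lambda(y)=(1+y)^{\tau/2}K_\tau\big(2\sqrt{\lambda(1+y)}\big)/K_\tau(2\sqrt\lambda)
\]
satisfies
\begin{equation}\label{eq:G}
(1+y)G_\lambda''-(\tau-1)G_\lambda'=\lambda G_\lambda,\qquad G_\lambda(0)=1,\qquad -G_\lambda'(0)=\sqrt\lambda\,\frac{K_{\tau-1}(2\sqrt\lambda)}{K_\tau(2\sqrt\lambda)}.
\end{equation}

\section{Proofs}\label{app:proofs}

The letters $c,C$ denote positive constants that do not depend on $N$ or on the controls. Inequalities are asserted for large $N$. Every controlled word is a nonnegative supermartingale, since $\E(y(t+1)\mid\mathcal F_t)=qy(t)$.

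\subsection{Proof of Proposition~\ref{prop:rho}}

We have $\int_0^\infty(1-e^{-\lambda w})e^{-vw}dw=\lambda/(v(\lambda+v))$. The formula for $\psi_\tau$ is therefore \eqref{eq:GI} with $z=4\lambda$ and $t=4v$. The first moment is $\lim_{\lambda\to0}\psi_\tau(\lambda)/\lambda$.

By \eqref{eq:rho}, $\rho_\tau$ is the Laplace transform of a positive continuous function, equivalent to $v^\tau/\Gamma(\tau)^2$ at zero and to $\sqrt v/\pi$ at infinity. Hence $\rho_\tau(w)\sim\tau w^{-1-\tau}/\Gamma(\tau)$ at infinity and $\rho_\tau(w)\sim w^{-3/2}/(2\sqrt\pi)$ at zero, locally uniformly in $\tau$. The remaining claims follow by integration and continuity.\qed

\subsection{Proof of Proposition~\ref{prop:decouple}}

Condition on the numbers of births, which are independent of the fitnesses and of the $\Pi_{i,t}$. Suppose $h$ depends on $y(0),\ldots,y(n)$. Define by backward induction $V_n=h$ and
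\begin{align*}
U_t(y_0,\ldots,y_t;m)&=\max_{z\in I_{t+1}}\E\, V_{t+1}\big(y_0,\ldots,y_t,\delta z\,\Pi(m/(\delta z))\big),\\
V_t(y_0,\ldots,y_t)&=\E\, U_t(y_0,\ldots,y_t;q\xi y_t).
\end{align*}
The transition law is weakly continuous in $(m,z)$, including at $z=0$. These functions are therefore bounded and continuous, and maximizers can be chosen measurably. In particular $h_+=\max_{z\in I_0}V_0(\delta z)$.

Give each word the value $h_+$ before its birth, $V_t$ at age $t$, $U_t$ once its fitness at age $t$ is revealed, and $h(y_i)$ from age $n$ onwards. Each value is a nonnegative supermartingale along $\mathcal F_0\subset\mathcal G_0\subset\mathcal F_1\subset\cdots$. At each step of this filtration, the new values of the words already born are conditionally independent, and the value of a newborn word can only decrease. The product of the values is thus a supermartingale.

With $j$ words, this gives $\E\prod_ih(y_i)\le h_+^j$. Replacing maxima by minima gives the lower bound $h_-^j$. Now average over $j\sim\Poi(\kappa)$.\qed

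\subsection{Proof of Proposition~\ref{prop:tail}}

In this subsection the controls lie in $[1-\eps_N,1+\eps_N]$, and $\tau$ stands for $\tau_N$, which is bounded. Put
\[
\phi(y)=\int_0^y(1+u)^{\tau-1}du,\qquad a(y)=\frac{y^2}{1+y},\qquad\sigma_b=\inf\{t:y(t)\ge b\},\qquad A_b=\frac\delta2\sum_{t<\sigma_b}y(t).
\]
For $0<x\le1$ we have
\begin{equation}\label{eq:scal}
a(xb)\le x\,a(b),\qquad\phi(xb)\ge x^\tau\phi(b).
\end{equation}

\begin{lemma}\label{lem:one}
The following hold uniformly over controls.
\begin{enumerate}
\item[(i)] $\P(y(t)>0)\le Ce^{-c\delta t}$. If the word is restarted from any state that it reaches below $b$, then $\E A_b\le Ca(b)$.
\item[(ii)] $\P(\sigma_b<\infty)\le C\delta/\phi(b)$ for all $b>0$. If $b/\delta\to\infty$, then $\P(\sigma_b<\infty)\sim\delta/\phi(b)$, and $y(\sigma_b)/b\to1$ in probability given $\sigma_b<\infty$.
\item[(iii)] For a fixed integer $k\ge1+\sup_N\tau_N$, and with $\tau'=\min(\tau,3/2)$,
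\[
\E A_b^k\le C\delta\,\frac{a(b)^k}{\phi(b)},\qquad\E\Big[\delta\sum_{t<\sigma_M}y(t)^2\Big]\le C\delta M^{2-\tau'} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y,y'$ for consecutive values, and take expectations given the past. A positive value is at least $\delta/2$.

(i) For $m\ge1/4$ we have $\E\sqrt{\Pi(m)}\le\sqrt m\,(1-c/m)$. This follows from strict concavity on compact sets and from Taylor's formula as $m\to\infty$. Also $\E\sqrt{q\xi}\le1-c\delta$. Hence, for $y>0$,
\[
\E\sqrt{y'}\le\sqrt y-c\delta(1+y)/\sqrt y .
\]
In particular $\E\sqrt{y(t)}\le\sqrt{2\delta}\,e^{-c\delta t}$, which gives the first claim. For $y<b$, the subtracted term is at least $c\delta y(1+b)b^{-3/2}$. Summing up to $\sigma_b$ gives the second.

(ii) Let $g_\beta(y)=(1+y)^\beta$ for $\beta\in[1/2,\tau]$, and put $v=y/(1+y)$. We claim that, uniformly in $y$,
\begin{equation}\label{eq:drift}
\frac{\E g_\beta(y')}{g_\beta(y)}-1=\frac\delta2\beta(\beta-\tau)v+o(\delta)v,\qquad\frac{\E g_\tau(y')}{g_\tau(y)}-1=o(\delta)v(1-v).
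\end{equation}

First condition on $m=q\xi y$ and on the control $z$. The variable $u=(y'-m)/(1+m)\ge-1$ has mean 0 and variance $\delta zm/(1+m)^2$. For $j\ge3$, the $j$th absolute central moment of a $\Poi(\lambda)$ variable is at most $C_j(\lambda+\lambda^{j/2})$, so $\E|u|^j\le C_j\delta^{3/2}m/(1+m)^2$. Expanding $(1+u)^\beta$, we see that the sampling step contributes $\frac\delta2\{\beta(\beta-1)+o(1)\}v(1-v)$ to the left side of \eqref{eq:drift}.

With $D=q\xi-1$, the fitness step contributes
\[
\E(1+vD)^\beta-1=\frac\delta2\big\{-\beta(\tau-1)v+\beta(\beta-1)v^2\big\}+e(v).
\]
Here $e(0)=0$, and $e'=O(\delta^{3/2})$ on $[0,1]$ by \eqref{eq:tauN}. For $\beta=\tau$ the definition of $\tau_N$ also gives $e(1)=0$, so $|e(v)|\le C\delta^{3/2}v(1-v)$. Adding the two contributions proves \eqref{eq:drift}.

Thus the drift of $\phi=(g_\tau-1)/\tau$ is $o(\delta)v(1+y)^{\tau-1}$, while that of $g_{\tau-1/2}$ is at most $-c\delta v(1+y)^{\tau-1/2}$. For fixed $\eps>0$, the function $\phi+\eps(g_{\tau-1/2}-1)$ therefore yields a supermartingale, and $\phi-\eps(g_{\tau-1/2}-1)$ a submartingale. Both lie between $(1-\tau\eps)\phi$ and $(1+\tau\eps)\phi$. Since $\phi(y(0))\sim\delta$, the maximal inequality gives the upper bound.

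Now let $b/\delta\to\infty$. Given $\mathcal G_t$ and $\sigma_b=t+1$, the variable $y(t+1)/(\delta z)$ is Poisson with mean at most $(1+C\sqrt\delta)b/(\delta z)$, conditioned to be at least $b/(\delta z)$. This conditional law increases stochastically with the mean. At the largest mean, the conditioning event has probability bounded below. Hence every moment of $y(\sigma_b)/b-1$, given $\sigma_b<\infty$, tends to zero. The word dies almost surely by (i), so optional stopping followed by $\eps\to0$ gives $\phi(b)\P(\sigma_b<\infty)\sim\delta$.

(iii) Let $b_j=2^{-j}b$, and let $B_j$ be the part of $A_b$ collected during $[\sigma_{b_{j+1}},\sigma_{b_j})$. At every time in that interval, the conditional mean of the remaining part is at most $Ca(b_j)$, by (i). Expanding the $k$th power as an ordered sum and using (ii) gives $\E B_j^k\le C_k\,a(b_j)^k\delta/\phi(b_j)$ for every integer $k\ge1$. For $k\ge\tau+1$, Minkowski's inequality and \eqref{eq:scal} give the first bound. Taking $b=M$ and first moments, the second expectation is at most
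\[
C\delta\sum_j\frac{b_ja(b_j)}{\phi(b_j)}\le C\delta\sum_j\frac{b_j^2}{(1+b_j)^{\tau}}\le C\delta M^{2-\tau'}.\qedhere
\]
\end{proof}

We now prove the proposition. Write $w=w_N$ and define $b$ by $a(b)=w$. Then $b/\delta\to\infty$. Passing to a subsequence, assume that $\tau_N$ converges and that $b/(1+b)\to\omega\in[0,1]$. In limiting formulas, $\tau$, $b$ and $w$ denote the limits. By Appendix A, $G_{\lambda/w}(bx)$ converges to
\[
F_\lambda(x)=\begin{cases}e^{-x\sqrt\lambda}&\text{if }\omega=0,\\ G_{\lambda/w}(bx)&\text{if }0<\omega<1,\\ 2(\lambda x)^{\tau/2}K_\tau(2\sqrt{\lambda x})/\Gamma(\tau)&\text{if }\omega=1.\end{cases}
\]
In each case $0\le F_\lambda\le1$, the value tends to 1 as $x\to0$ or $\lambda\to0$, and
\begin{equation}\label{eq:ode}
(1-\omega+\omega x)F_\lambda''-\omega(\tau-1)F_\lambda'=\lambda F_\lambda .
\end{equation}

\paragraph{A word started at the level $xb$.} Suppose $y(0)/b\to x>0$. We show that $\E e^{-\lambda A/w}\to F_\lambda(x)$. Put $x_t=y(t)/b$ and $\Delta=\delta b/(2w)$, so that $\Delta\to0$ and $A/w=\Delta\sum_tx_t$. Fix a small $\theta>0$. While $x_t\in[\theta,1/\theta]$, its increment has
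\[
\text{mean }-\Delta x_t\,\omega(\tau-1)+o(\Delta),\qquad\text{variance }2\Delta x_t(1-\omega+\omega x_t)+o(\Delta),
\]
and fourth moment $O(\Delta^2)$. By Taylor's formula and \eqref{eq:ode},
\[
\E\big(e^{-\lambda\Delta x_t}F_\lambda(x_{t+1})\mid\mathcal F_t\big)=F_\lambda(x_t)+o(\Delta).
\]
Up to the exit from $[\theta,1/\theta]$, the discounted errors sum to at most $o(\Delta)/(1-e^{-\lambda\theta\Delta})=o(1)$.

The exit is upwards with probability at most $\theta(x+o(1))$. After a downward exit, the word reaches $\sqrt\theta\,b$ with probability at most $\sqrt\theta$. Before doing so it adds to $A$ an amount of mean at most $C\sqrt\theta\,w$, by Lemma~\ref{lem:one}(i) and \eqref{eq:scal}. Letting $\theta\to0$ proves the claim. So $A/w$ converges in law to a variable $S_x$ with Laplace transform $F_\lambda(x)$.

\paragraph{A newborn word.} Split $A$ at $\sigma_{xb}$, where $x<1$. By Lemma~\ref{lem:one}(iii) and \eqref{eq:scal},
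\[
\P(A_{xb}>\theta w)\le C\theta^{-k}x\,\delta/\phi(b).
\]
Let $r(x)=\lim\phi(b)/\phi(xb)$. By Lemma~\ref{lem:one}(ii) and the previous paragraph, all limit points of $\phi(b)\P(A>w)/\delta$ lie between
\begin{equation}\label{eq:sandwich}
r(x)\P(S_x>1)\qquad\text{and}\qquad r(x)\P(S_x\ge1-\theta)+C\theta^{-k}x .
\end{equation}
We check that, for each $u>0$,
\begin{equation}\label{eq:match}
\lim_{x\to0}r(x)\P(S_x>u)=\lim_{N\to\infty}\phi(b)\,\orho_{\tau_N}(uw).
\end{equation}
\begin{itemize}
\item If $\omega=0$, then $r(x)=1/x$ and $S_x$ is stable with index $1/2$. Both sides equal $(\pi u)^{-1/2}$.
\item If $\omega=1$, then $r(x)=x^{-\tau}$ and $x/S_x$ is $\mathrm{Gamma}(\tau,1)$. Both sides equal $u^{-\tau}/\Gamma(\tau+1)$.
\item Otherwise \eqref{eq:G} gives $r(x)(1-F_\lambda(x))/\lambda\to\phi(b)\psi_\tau(\lambda/w)/\lambda$. These are the Laplace transforms of the monotone functions of $u$ in \eqref{eq:match}, so the continuity theorem applies.
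\end{itemize}
The limit in \eqref{eq:match} is positive and continuous in $u$. Letting $x\to0$ and then $\theta\to0$ in \eqref{eq:sandwich} completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:crm} and Corollary~\ref{cor}}

Write $\rho=\rho_{\tau_N}$ and $\tau'=\min(\tau_N,3/2)$. By \eqref{eq:A} and \eqref{eq:B},
\[
r_N:=T/N+(1+pT)M^{1-\tau'}\to0 .
\]
Also $(p/\delta)\log M\to\infty$. It follows that $pT\to\infty$, $\eta\ge M$ and $\eta^{\tau_N-1}\to\infty$.

\paragraph{Step 1: $Z$ stays close to 1.} Put $\eps_N=r_N^{1/3}$, and let $S$ be the first time that $|Z_t-1|>\eps_N$. Let $\hat y_i$ be word $i$ run with the control $Z_t$ clipped to $[1-\eps_N,1+\eps_N]$. For $t<S$ we have $\hat y_i(t)=y_i(t)$ and
\[
Z_{t+1}-Z_t=Z_t\Big(\frac{N_t}N-1\Big)+\frac1M\sum_i\hat y_i(t)(\xi_i(t)-1).
\]
On average $N(1+2pT)$ words appear by time $2T$. By Lemma~\ref{lem:one}(ii), the probability that one of the corresponding $\hat y_i$ reaches $M$ is at most $Cr_N$. Drop each word from the sum once it reaches $M$. The two terms, summed over $t<\min(S,2T)$, are then martingales. Their variances are at most $CT/N$ and, by Lemma~\ref{lem:one}(iii), $C(1+pT)M^{1-\tau'}$. Doob's inequality gives
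\[
\P(S\le2T)\le Cr_N+Cr_N/\eps_N^2\to0 .
\]

\paragraph{Step 2: the ends of the corpus.} Choose $T_0=o(T)$ with $\delta T_0/\log N\to\infty$. By Lemma~\ref{lem:one}(i), with probability tending to 1, no $\hat y_i$ born by time $2T$ survives to age $T_0$. Let $\mathcal I^-$ and $\mathcal I^+$ be the sets of words born in $(T,2T-T_0]$ and $(T-T_0,2T]$. Every word in the corpus then belongs to $\mathcal I^+$, and the corpus contains the whole life of every word in $\mathcal I^-$. Both sets have Poisson sizes with mean $(1+o(1))NpT$. This proves the claim about $K$.

Let $A^\pm_{(k)}$ be the ranked values of $A_i=\frac\delta2\sum_t\hat y_i(t)$ over $\mathcal I^\pm$. With probability tending to 1, for all $k\le k_N$,
\begin{equation}\label{eq:pm}
\frac{A^-_{(k)}}{1+\eps_N}\le\frac{\delta^2m_{(k)}}2\le\frac{A^+_{(k)}}{1-\eps_N}.
\end{equation}

\paragraph{Step 3: the coupling.} We may assume $k_N\to\infty$. Let $Q_i=\eta\orho(A_i)$ and $Q^\pm_k=\eta\orho(A^\pm_{(k)})$. Proposition~\ref{prop:tail} gives
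\begin{equation}\label{eq:unif}
\P(Q_i<x)\sim\frac{x}{NpT}\qquad\text{uniformly over controls and }0<x\le3k_N .
\end{equation}
By Lemma~\ref{lem:one}(i), Proposition~\ref{prop:decouple} extends to bounded continuous functions of $A_i$. Take $h=e^{-g(Q_i)}$, with $g\ge0$ continuous and compactly supported in $[0,\infty)$. Both bounds in that proposition tend to $\exp\{-\int(1-e^{-g})\}$. So the points $(Q_i)_{i\in\mathcal I^+}$ converge to a unit-rate Poisson process. By \eqref{eq:unif}, the expected number of points from $\mathcal I^+\setminus\mathcal I^-$ in a bounded interval tends to zero. We can therefore couple the urn with $(\Gamma_k)$ so that $Q^\pm_k/\Gamma_k\to1$ in probability for each fixed $k$.

Next take $h=e^{\pm\theta g(Q_i/x)}$, where $\theta$ is small and $g$ approximates $\mathbf 1_{[0,1]}$ from above or below. For small $\eps>0$, Markov's inequality yields
\[
\P\big(|\#\{i\in\mathcal I^\pm:Q_i\le x\}-x|>\eps x\big)\le2e^{-c_\eps x},\qquad 0<x\le2k_N .
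\]
Summing over $x=(1+\eps)^j$ shows that $\max_{k_0\le k\le k_N}|Q^\pm_k/k-1|\to0$ in probability, as $N\to\infty$ and then $k_0\to\infty$. Since $\Gamma_k/k\to1$ almost surely, we get $\max_{k\le k_N}|Q_k^\pm/\Gamma_k-1|\to0$.

Define $w_{(k)}$ by \eqref{eq:inverse}. As $w\rho(w)/\orho(w)\ge c$,
\[
|\log(A^\pm_{(k)}/w_{(k)})|\le C|\log(Q_k^\pm/\Gamma_k)| .
\]
Together with \eqref{eq:pm}, this proves the statement about counts.

\paragraph{Step 4: normalization.} The probability that $W$ has a weight above $\eta$ is $O(\eta^{1-\tau_N})$. By Proposition~\ref{prop:rho}, the sum of the other weights has mean $\eta(\tau_N-1)^{-1}(1+O(\eta^{1-\tau_N}))$ and variance $O(\eta^{3-\tau'})=o(\eta^2)$. Hence, in probability,
\[
W(\Theta)\sim\frac\eta{\tau_N-1}\sim\frac{NT\delta^2}2 .
\]
The corpus has $(1+o(1))NT$ tokens, so the statement about frequencies follows. The corollary follows from the theorem, \eqref{eq:inverse} and Proposition~\ref{prop:rho}, since $\Gamma_{k_1}/\Gamma_{k_1+k_2}$ is $\mathrm{Beta}(k_1,k_2)$.\qed

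\subsection{Proof of Theorem~\ref{th:phase}}

If $\mu>0$, then \eqref{eq:B} holds. Apply Theorem~\ref{th:crm} with $k_N=\lfloor NpT/\log N\rfloor$, together with Proposition~\ref{prop:rho}. For $k_N<k\le K$, both $m_{(k)}$ and its claimed value are $N^{o(1)}$, by monotonicity.

From now on $\mu=0$. Thus $\tau=\gamma\in(1/2,1]$, and both $Np$ and $\eta$ equal $M^{\tau+o(1)}$. We work on a logarithmic scale in size and time, as \citet{DM} do for selective sweeps. Call $n_1=\lceil1/\delta\rceil$ generations a \emph{block} and $n_0=2\delta^{-1}\log M$ generations an \emph{epoch}. Since $\tau_N\to1$, equation \eqref{eq:tauN} gives, for bounded $h$ and $\beta$,
\begin{equation}\label{eq:mom}
\{\E(q\xi)^\beta\}^{hn_0}=M^{h\beta(\beta-1)+o(1)} .
\end{equation}
For $0<\beta\le1$ and any controls, Jensen's inequality shows that
\begin{equation}\label{eq:super}
y(t)^\beta\big/\{\E(q\xi)^\beta\}^t\quad\text{is a supermartingale.}
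\end{equation}

\paragraph{Step 1: one word with loosely bounded controls.} Fix a small $\eps>0$. Take $I_t=[M^{-\eps},M^\eps]$ for $t\le n_1$, and $I_t=[0,M^\eps]$ afterwards. Write $x\lesssim x'$ if $x\le M^{C\eps}x'$, with $C$ independent of $\eps$.

\begin{lemma}\label{lem:rough}
Uniformly over controls and $1\le n\le n_1$:
\begin{enumerate}
\item[(i)] $\P(y(n)>0)\lesssim1/n$ and $\E y(n_1)^\tau\lesssim\delta$.
\item[(ii)] With probability $\gtrsim1/n$, we have $\sum_{n\le t<2n}y(t)\gtrsim\delta n^2$.
\item[(iii)] Fix $\beta>1/2$ and $h>0$, and put $t_h=n_1+\lfloor hn_0\rfloor$. With probability $\gtrsim\delta M^{-\beta^2h}$,
\[
\delta\sum_{t_h\le t<t_h+n_1}y(t)\gtrsim M^{(2\beta-1)h}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $d=\delta M^{-\eps}$. For $t<n_1$ and $r\in(0,\infty]$, the Poisson Laplace transform and Jensen's inequality give
\[
\E(e^{-ry(t+1)/d}\mid\mathcal F_t)\ge\exp\{-(1-e^{-r})y(t)/d\}.
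\]
Since $1/(1-e^{-r})\ge1/r+1/2$, the $n$th iterate of $r\mapsto1-e^{-r}$ is at most $2/n$. Starting from $r=\infty$ gives $\P(y(n)>0)\le2M^{2\eps}/n$. H\"older's inequality then gives $\E y(n_1)^\tau\le(\E y(n_1))^\tau\,\P(y(n_1)>0)^{1-\tau}\lesssim\delta$.

(ii) We have $q^{n_1}\ge1/2$ and $\E(y(t+1)^2\mid\mathcal F_t)\le(1+\delta)y(t)^2+\delta M^\eps y(t)$. So for $j\le n_1$,
\begin{equation}\label{eq:two}
\E(y(t+j)\mid\mathcal F_t)\ge y(t)/2,\qquad\E(y(t+j)^2\mid\mathcal F_t)\le C\{y(t)^2+j\delta M^\eps y(t)\}.
\end{equation}
Put $b=n\delta M^{-3\eps}/8$. By (i), $\E(y(n);y(n)>b)\ge\delta M^{-\eps}/4$. Also $\E y(n)^2\le Cn\delta^2M^{2\eps}$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:start}
\P\big(y(n)>n\delta M^{-3\eps}/8\big)\gtrsim1/n .
\end{equation}
At any age $t$, the Paley-Zygmund inequality and \eqref{eq:two} show that
\begin{equation}\label{eq:area}
y(t)\gtrsim n\delta\quad\Longrightarrow\quad\P\Big(\sum_{0\le j<n}y(t+j)\ge ny(t)/4\ \Big|\ \mathcal F_t\Big)\gtrsim1 .
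\end{equation}
These two statements prove (ii).

(iii) By \eqref{eq:start}, $y(n_1)\gtrsim1$ with probability $\gtrsim\delta$. Let $P_j$ be the product of the next $j$ factors $q\xi$. Let $\mathcal E$ be the event that
\[
|\log_MP_j-(2\beta-1)j/n_0|\le\eps\qquad\text{for all }j\le hn_0 .
\]
Tilt the law of each fitness by $\xi^\beta$. Then $\log(q\xi)$ has mean $\frac\delta2(2\beta-1+o(1))$ and variance $O(\delta)$, so $\mathcal E$ has tilted probability tending to 1 by Kolmogorov's inequality. Undoing the tilt with \eqref{eq:mom} gives
\[
\P(\mathcal E)\gtrsim M^{h\beta(\beta-1)-h\beta(2\beta-1)}=M^{-\beta^2h}.
\]
Condition on $\mathcal F_{n_1}$ and on a sequence of fitnesses in $\mathcal E$. This does not alter the conditional laws of the sampling steps. The process $y(n_1+j)/P_j$ is a martingale with second moment at most
\[
y(n_1)^2+\delta M^\eps y(n_1)\sum_{l\le j}P_l^{-1}\lesssim y(n_1)^2,
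\]
because $P_l\ge M^{-\eps}$ when $\beta>1/2$. By the Paley-Zygmund inequality, $y(t_h)\gtrsim M^{(2\beta-1)h}$ with conditional probability $\gtrsim1$. Finally apply \eqref{eq:area} with $n=n_1$.
\end{proof}

\paragraph{Step 2: estimates for the urn.} Run the urn until generation $3T$. With probability tending to 1, every $N_t$ lies in $[N/2,2N]$. We now measure time in epochs: if generation $t$ is at time $s=t/n_0$, write $\ell(s)=\log_MZ_t$ and $y_i[s]=y_i(t)$. Then
\begin{equation}\label{eq:total}
\sum_iy_i[s]=M^{1+\ell(s)+o(1)} .
\end{equation}
Fix $L<\infty$. Let $u$ range over the starting times of blocks before generation $5T/2$, and let $0\le h\le L$. The following statements hold simultaneously in $u$, with $o(1)$ terms that tend to zero in probability.
\begin{enumerate}
\item[(a)] We have $\ell(s)\le\ell(u)+o(1)$ for all $s\ge u$. Over any bounded number of consecutive blocks, $\ell$ varies by $o(1)$.
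\item[(b)] The words alive at time $u$ satisfy $\sum_iy_i[u+h]\le M^{\ell(u)+C_0-h/2+o(1)}$ for all $h$, where $C_0=2/c_0$.
\item[(c)] The words born in the block starting at $u$ satisfy, for all $h$,
\[
\sum_iy_i[u+h]\le M^{\ell(u)+\min\{\tau,\,1-(1-\tau)h\}+o(1)} .
\]
For fixed $x\in[0,1]$, at most $M^{\tau(1-x)+o(1)}$ of them have $\sup_hy_i[u+h]M^{(1-\tau)h}\ge M^{\ell(u)+x}$.
\item[(d)] Fix $\beta>1/2$ and $h>0$ with $\beta^2h<\tau$. At least $M^{\tau-\beta^2h-o(1)}$ of the words born in that block have $\delta\sum_ty_i(t)\ge M^{\ell(u)+(2\beta-1)h-o(1)}$, where $t$ ranges over the generations within four blocks of time $u+h$.
\item[(e)] Let $1\le n\le n_1$ be deterministic. Among the words born in that block, at most $N^{o(1)}Np/(\delta n)$ have a lifetime count of $n^2$ or more. At least $N^{-o(1)}Np/(\delta n)$ have a lifetime count of $n^2N^{-o(1)}$ or more.
\end{enumerate}
There are only $N^{o(1)}$ blocks. It therefore suffices to prove each statement for one block, with errors $O(\eps)$ in the exponents and failure probability $O(N^{-c_\eps})$.

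For (a), apply the maximal inequality to the martingale $Z$. In the other direction, $1/r\le1-(r-1)+4(r-1)^2$ for $r\ge1/4$, and $\mathrm{Var}(R_t\mid\mathcal G_{t-1})\le3\delta$. So $\E(R_t^{-1};N_t\ge N/2\mid\mathcal G_{t-1})\le1+12\delta$. Apply the maximal inequality to the supermartingale $Z_t^{-1}(1+12\delta)^{-t}$, killed when a generation has fewer than $N/2$ tokens.

For (b), we have $\sum_iy_i[u]^{1/2}\le2NM^{\ell(u)/2}$. Apply the maximal inequality to the sum over $i$ of \eqref{eq:super} with $\beta=1/2$. Then use \eqref{eq:mom} and $\sum y_i\le(\sum y_i^{1/2})^2$.

For (c)--(e), divide $y_i$ and $Z$ by $M^{\ell(u)}$, and clip the controls to the intervals of Step 1. By (a), the clipping changes nothing. The number of words born in the block is Poisson with mean $Npn_1=M^{\tau+o(1)}/\delta$.

Give a word the value $\delta M^\eps$ before its birth. Each $y_i$ is then a supermartingale with mean $\lesssim\delta$. The maximal inequality gives the bound with exponent $\tau$ in (c), and all of (c) during the first two blocks. After two blocks, $\E y_i^\tau\lesssim\delta$ by Lemma~\ref{lem:rough}(i). Apply the maximal inequality to \eqref{eq:super} with $\beta=\tau$, first for the sum over $i$ and then for each word. The first application gives the other bound on $\sum y_i\le(\sum y_i^\tau)^{1/\tau}$. The second gives probability $\lesssim\delta M^{-\tau x}$ for each word, and Markov's inequality completes (c).

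A word with lifetime count at least $n^2$ either is alive at age $n$ or has $\sum_{t<n}y(t)\ge\delta M^{-\eps}n^2$. Both events have probability $\lesssim1/n$, which gives the upper bound in (e).

For the lower bounds, take an event from Lemma~\ref{lem:rough}(ii) or (iii), and let $\pi_N$ be the stated lower bound on its probability. Let $g$ be a continuous function with values in $[0,1]$, equal to 1 on that event and to 0 when the sum is below half its threshold. Proposition~\ref{prop:decouple}, applied to $e^{-g}$ with $\kappa=Npn_1$, gives
\[
\P\Big(\sum_ig(y_i)\le\kappa\pi_N/2\Big)\le e^{-c\kappa\pi_N}.
\]
For small $\eps$, the product $\kappa\pi_N$ exceeds a positive power of $N$. This proves (d) and (e).

\paragraph{Step 3: the speed of $Z$.} Put $\chi(s)=\ell(s)+(1-\tau)s$. We show that $\chi$ becomes locally constant. By (a), we need not distinguish a time from the start of its block.

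Let $h<4\tau$, and let $\beta$ increase to $\sqrt{\tau/h}$ in (d). One of the words found there, together with \eqref{eq:total}, gives $1+\ell(u+h)\ge\ell(u)+2\sqrt{\tau h}-h-o(1)$. That is,
\[
\chi(u+h)\ge\chi(u)-(1-\sqrt{\tau h})^2-o(1).
\]
Since $\tau>1/2$, this applies for $h$ in a neighborhood of $1/\tau$. It holds uniformly there, by (a) and a finite grid. Now cut a longer interval of length $h$ into $j=\lfloor\tau h\rfloor$ equal pieces. Each piece loses at most $1/(4j^2)$. So there are constants $h_0,C$, independent of $L$, such that
\begin{equation}\label{eq:lower}
\chi(u+h)\ge\chi(u)-C/h-o(1),\qquad h_0\le h\le L .
\end{equation}

For the upper bound, let $L_0=C_0/(\tau-1/2)$, take $L>L_0$, and write $\chi^*(s)=\max_{[u,s]}\chi$. We claim that
\begin{equation}\label{eq:upper}
\chi^*(u+L)\le\chi^*(u+L_0)+o(1).
\end{equation}
For $\tau=1$ this follows from (a). Let $\tau<1$. Split the sum \eqref{eq:total} into the words alive at $u$ and those born in each of the $O(\log M)$ later blocks. By (b) and (c), for $u+L_0\le s\le u+L$,
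\begin{equation}\label{eq:maxplus}
\chi(s)\le\max\Big\{\chi(u),\ \max_{u\le v\le s}\big[\chi(v)-(1-\tau)(1-(s-v))_+\big]\Big\}+o(1).
\end{equation}
Take $s_0\ge u+L_0$ and $s_1=\min(s_0+1/2,u+L)$. Suppose $\chi^*(s_1)$ is attained at some $s>s_0$. In \eqref{eq:maxplus}, the terms with $v\ge s_0$ are at most $\chi(s)-(1-\tau)/2$, so they cannot give the maximum. Hence $\chi^*(s_1)\le\chi^*(s_0)+o(1)$. A bounded number of iterations proves \eqref{eq:upper}.

Apply \eqref{eq:lower} from a point where $\chi^*(u+L_0)$ is attained. For any $L_1\ge h_0$, we obtain
\[
|\chi(s)-\chi^*(u+L_0)|\le C/L_1+o(1),\qquad u+L_0+L_1\le s\le u+L .
\]
The constants $L_1$ and $L$ are arbitrary, and $T/n_0\to\infty$. Therefore, uniformly for bounded $h\ge0$ and for $u$ between generations $T/2$ and $2T$,
\begin{equation}\label{eq:speed}
\ell(u+h)=\ell(u)-(1-\tau)h+o(1).
\end{equation}

\paragraph{Step 4: counting words.} A word alive at time $s$ has $y_i[s]\ge\delta M^{\ell(s)}\ge M^{\ell(s)-C_0}$. By (b) and \eqref{eq:speed}, a word alive between generations $T/2$ and $2T$ dies within $3L_0$ epochs. So every word in the corpus is born after generation $T/2$ and lives for a bounded number of epochs. Moreover, the corpus contains the whole life of every word born in its first complete block. Take $L$ larger than these lifetimes.

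Fix $x\in(0,1)$. A word with corpus count at least $\delta^{-2}M^x$ has $\delta X_i(t)\ge M^x/(\delta T)=M^{x-o(1)}$ in some generation. By \eqref{eq:speed} and (c), summed over the $N^{o(1)}$ blocks, there are at most $M^{\tau(1-x)+o(1)}$ such words.

Conversely, apply (d) to the first complete block, with $\beta=\tau$ and $h=x/\tau$. By \eqref{eq:speed}, at least $M^{\tau(1-x)-o(1)}$ words have corpus count at least
\[
\delta^{-2}M^{(2\tau-1)h+(1-\tau)h-o(1)}=\delta^{-2}M^{x-o(1)} .
\]
Statement (e) gives the corresponding bounds for counts between 1 and $\delta^{-2}$. In particular $K=N^{o(1)}\eta/\delta$.

Thus, up to factors $N^{o(1)}$ in both the threshold and the number, the corpus has
\[
\eta\min\big\{(\delta^2m)^{-1/2},(\delta^2m)^{-\tau}\big\}
\]
words with count at least $m$, for $1\le m\le\delta^{-2}M^x$ and any fixed $x<1$. Also $m_{(1)}\le2NT=\delta^{-2}M^{1+o(1)}$. The displayed function has logarithmic slope between $-\tau$ and $-1/2$. We may therefore invert it on a finite grid of values of $\log_Mm$, and use monotonicity between grid points. Letting the mesh tend to zero and $x$ tend to 1 proves the theorem.\qed

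\end{document}
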